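# Stackelberg Budget Allocation with an Arbitrary Follower Budget: An Approximation Guarantee and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg budget allocation game of Hatano et al., a *leader* commits to a randomized choice of media, and a *follower* then advertises to recapture her customers and to win new ones. The known approximation algorithm takes time exponential in the follower's budget $k_F$. We study what the leader can secure when $k_F$ is part of the input. Suppose that, in a strong Stackelberg equilibrium, the leader keeps $K$ customers, while the follower recaptures $R$ customers and wins $N$ new ones. We give a polynomial-time algorithm that secures

$$\Bigl(1-\frac1e\Bigr)\max\Bigl\{0,\;K-\inf_{0<t\le 1}\Bigl(\frac{tN}{1-e^{-t}}+\frac{tR}{e^{t}-1}\Bigr)\Bigr\}$$

against every action of the follower. Unless P = NP, this cannot be increased by a constant fraction of $K$, for any fixed rational proportions $K:R:N$ with $R>0$ and $K>N$. In particular, if $N=0$ and the leader retains a fixed rational fraction $\mu\in(0,1)$ of her customers, the optimal approximation ratio is $\max\{0,1-1/(e\mu)\}$. We also consider constant $k_F\ge2$, with $n$ media and $m$ customers. Under the Strong Exponential Time Hypothesis, the guarantee of Hatano et al. cannot be obtained in time $n^{k_F-\epsilon}m^{O(1)}$.

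## 1 Introduction

A basic task in computational advertising is to choose a few media that together activate many customers. Alon et al. [3] formalized it with the *bipartite influence model*, in which each medium activates each adjacent customer with a given probability. Hatano et al. [8] added a competitor. In their *Stackelberg budget allocation game*, a leader commits to a distribution over sets of at most $k_L$ media. A follower then chooses at most $k_F$ media, which can recapture the leader's customers and can activate customers she missed.

Hatano et al. proved that evaluating a given strategy of the leader is NP-hard when $k_F$ is unbounded. They therefore assumed that $k_F$ is a constant, and obtained a $(1-1/e-\epsilon)$-approximation with an additive error. Their hardness result, however, does not show that the assumption is needed. A leader might be able to find a good strategy without being able to evaluate it.

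In this paper, we ask how much of their guarantee survives without the assumption. There are two difficulties. (i) An algorithm must protect the leader against responses that it cannot compute. (ii) A reduction must extract information from a strategy whose utility it cannot compute.

Our answer uses three expected values at a strong Stackelberg equilibrium: the number $K$ of customers the leader *keeps*, the number $R$ the follower *recaptures*, and the number $N$ he *newly* activates. Let $\Gamma(K,R,N)$ be the expression in the abstract. Our results are the following.

- We show that, unless P = NP, no polynomial-time algorithm secures $\Gamma(K,R,N)+\epsilon K$ (Theorem 4.3). This holds separately for all rational proportions $K:R:N$ with $R>0$ and $K>N$, even if all probabilities are 0 or 1. The condition $K>N$ holds whenever $\Gamma$ is positive.

- We give a polynomial-time algorithm that secures $\Gamma(K,R,N)$ on every instance (Theorem 5.3). It solves one linear program (LP) and rounds the solution. In particular, the leader always obtains at least $1-1/e$ times the difference between the two equilibrium utilities.

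- For constant $k_F\ge2$, we show that the cost of enumerating the follower's strategies is essentially unavoidable under the Strong Exponential Time Hypothesis (Theorem 6.1). This applies to every constant ratio whose additive error is proportional to the follower's maximum reach, and hence to the guarantee in [8].

The first two results give a threshold when $N=0$. With constant $k_F$, the leader need give up only a $1/e$ fraction of the customers she would *keep* in equilibrium. With unbounded $k_F$, she may have to give up a $1/e$ fraction of those she would *activate*. So, unless P = NP, a constant ratio at a fixed retention rate is possible exactly when that rate exceeds $1/e$.

Section 2 discusses related work, and Section 3 collects definitions and tools. Section 4 introduces equilibrium profiles and proves the hardness result. Section 5 presents the algorithm, Section 6 treats constant follower budgets, and Section 7 concludes.

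## 2 Related work

The closest result is Theorem 5.2 of Hatano et al. [8]. Put $\rho=1-1/e$, and let $C$ be the largest expected number of customers that the follower can activate in an empty market. For constant $k_F$, their algorithm obtains
$$(\rho-\epsilon)K-\rho N-(1/e+\epsilon)C+\epsilon_1,$$
where $\epsilon_1\ge0$ depends on the output. Our guarantee, for arbitrary $k_F$, is at least
$$\rho K-\rho N-(R+N)/e.$$
If no recapture probability exceeds the corresponding activation probability, then $R+N\le C$. In that case we recover their bound, apart from the term $\epsilon_1$, with no restriction on $k_F$. In general the two bounds are incomparable, and Theorem 6.1 shows that theirs is expensive to obtain.

Kawase and Sumita [10] approximate maximin mixed strategies for an explicit list of submodular objectives. Wilder [13] allows exponentially many objectives, but needs an oracle for the adversary's best response to product distributions. That response is NP-hard in our game. Wilder and Vorobeychik [14] study a zero-sum advertising game in which both best responses are hard. For overlapping media they obtain a bicriteria guarantee by enlarging the defender's budget. Our algorithm needs neither an oracle nor extra budget. Blum et al. [6] prove APX-hardness for a different large general-sum game, in which best responses are easy.

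We use several known techniques. The algorithm dualizes a budgeted adversary as in Bertsimas and Sim [5], and applies the pipage rounding of Ageev and Sviridenko [1]. The hardness proof starts from Feige's theorem on maximum coverage, in the form given by Ezra et al. [7]. They also meet difficulty (ii), in contract design. We handle it with the pruning argument for membership comparable sets [2, 4, 11]. Section 6 splits variables into groups as in Pătraşcu and Williams [12].

## 3 Preliminary

We write $[k]=\{1,\dots,k\}$ and $\rho=1-1/e$, and we identify sets with their characteristic vectors. Algorithms are deterministic and have rational inputs. They output a mixed strategy as a list of pure strategies with rational probabilities.

### 3.1 Stackelberg budget allocation game

There is a set $U$ of $n$ media and a set $V$ of $m$ customers. Each pair $uv$ has an activation probability $p_{uv}$ and a recapture probability $p_{F,uv}$, both zero if $uv$ is not an edge. For $z\in\{0,1\}^U$, let
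$$P_v(z)=1-\prod_{u}(1-p_{uv}z_u),\qquad P_{F,v}(z)=1-\prod_u(1-p_{F,uv}z_u).$$
Let $D_L$ be the set of distributions over sets of at most $k_L$ media, and let $D_F$ be the family of sets of at most $k_F$ media. For $x\in D_L$, put $P_v(x)=\mathbb E_{z\sim x}[P_v(z)]$. The utilities of the leader and the follower are
$$f(x,y)=\sum_v P_v(x)\bigl(1-P_{F,v}(y)\bigr),$$
$$g(x,y)=\sum_v P_v(x)P_{F,v}(y)+\sum_v\bigl(1-P_v(x)\bigr)P_v(y).$$

Let $\mathrm{BR}(x)$ be the set of maximizers of $g(x,\cdot)$ over $D_F$, and let $f_{\rm BR}(x)=\max_{y\in \mathrm{BR}(x)}f(x,y)$. A *strong Stackelberg equilibrium*, or simply an *equilibrium*, is a pair $(x^*,y^*)$ that maximizes $f$ subject to $y^*\in\mathrm{BR}(x^*)$. Since best responses are NP-hard to compute, we ask algorithms to output only the leader's strategy.

### 3.2 Rounding

For an integer $k\ge 0$, let $Q_k=\{r\in[0,1]^U:\sum_u r_u\le k\}$. For $c\in[0,1]^U$, let $F_c(r)=1-\prod_u(1-c_ur_u)$. The next lemma is pipage rounding [1] for several functions at once.

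**Lemma 3.1.** *For $r\in Q_k$ and a finite set $\mathcal P\subseteq[0,1]^U$, there is a distribution on $Q_k\cap\{0,1\}^U$, with support size at most $|\mathcal P|+1$, such that $\mathbb E[F_c(z)]\ge F_c(r)$ for all $c\in\mathcal P$. For rational data, it can be found in polynomial time.*

*Proof.* Consider a non-integral point of $Q_k$. If it has two fractional coordinates $u,u'$, take the maximal segment of $[0,1]^U$ through it in direction $\mathbf 1_u-\mathbf 1_{u'}$. If its only fractional coordinate is $u$, use direction $\mathbf 1_u$. Both endpoints have fewer fractional coordinates, and both lie in $Q_k$ because $k$ is an integer.

On the segment, each $F_c$ is a polynomial of degree at most two with a nonnegative quadratic coefficient. So no $\mathbb E[F_c]$ decreases if we replace the point by the distribution on the endpoints with the same mean.

Start from $r$. In each round, split every non-integral support point in this way. Then choose new probabilities on the resulting points by taking a basic feasible solution of the constraints that they sum to one and that $\mathbb E[F_c]\ge F_c(r)$ for $c\in\mathcal P$. This leaves at most $|\mathcal P|+1$ points. After $n$ rounds, all points are integral. A common denominator of $r$ is a common denominator of every point produced, so all numbers have polynomial length. ∎

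### 3.3 Maximum coverage

A *coverage instance* $(X,\mathcal S,k)$ consists of a finite set $X$, a budget $k$, and a family $\mathcal S$ of subsets of $X$, each of size $|X|/k$. It is *perfect* if some $k$ sets cover $X$. The following extension of Feige's theorem is Proposition 3.2 of [7].

**Proposition 3.2 (Ezra et al. [7]).** *For all constants $t_0>1$ and $0<\eta<1/e$, there is a polynomial-time reduction from SAT to coverage instances with the following properties. A satisfiable formula gives a perfect instance. For an unsatisfiable formula, any $tk$ sets with $t\le t_0$ cover at most a $1-e^{-t}+\eta$ fraction of $X$.*

Call an instance *$\delta$-deficient* if, for all $t\ge0$, any $tk$ sets cover at most a $1-e^{-t}+\delta t$ fraction of $X$.

**Lemma 3.3.** *For every $\delta\in(0,1/2)$, there is a polynomial-time reduction that maps satisfiable formulas to perfect instances and unsatisfiable formulas to $\delta$-deficient instances. Taking disjoint copies of an instance and adding their budgets preserves both properties.*

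*Proof.* Use Proposition 3.2 with $t_0=1/\delta$ and $\eta=\delta^2$. For $t\le\delta$, the covered fraction is at most $t\le1-e^{-t}+t^2/2\le 1-e^{-t}+\delta t$. For $\delta\le t\le1/\delta$, we have $\eta\le\delta t$. For $t>1/\delta$, the required bound exceeds one. The statement on copies follows from the concavity of $1-e^{-t}+\delta t$. ∎

### 3.4 Pruning

Fix $\ell\ge2$. Let $\varphi$ be a CNF formula, and let $\pi_1,\dots,\pi_\ell$ be partial assignments. Call an index $i$ *indispensable* if $\pi_i$ extends to a satisfying assignment and no other $\pi_j$ does. A *pruning test* receives $(\varphi,\pi_1,\dots,\pi_\ell)$. It either correctly declares $\varphi$ satisfiable or returns an index that is not indispensable.

**Lemma 3.4 (cf. [2, 4, 11]).** *Satisfiability of a formula with $\nu$ variables can be decided with at most $\nu\ell$ pruning tests and polynomial additional time.*

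*Proof.* Keep a list of partial assignments, starting with the empty one. For each variable in turn, extend every member by both values. Then, while the list has at least $\ell$ members, test $\ell$ of them and delete the returned member. Stop if a test declares $\varphi$ satisfiable.

If $\varphi$ is satisfiable, some member always extends to a satisfying assignment. So it suffices to check the fewer than $\ell$ assignments left at the end. Each variable causes fewer than $\ell$ tests. ∎

## 4 Equilibrium profiles

### 4.1 Definition

**Definition 4.1.** The *profile* of an equilibrium $(x^*,y^*)$ is the triple
$$K=f(x^*,y^*),\qquad R=\sum_vP_v(x^*)P_{F,v}(y^*),\qquad N=\sum_v(1-P_v(x^*))P_v(y^*).$$

Thus the leader activates $K+R$ customers, and the follower's utility is $R+N$. For $t\in(0,1]$, let
$$\Delta_t=\frac{tN}{1-e^{-t}}+\frac{tR}{e^t-1},$$
and let $\Delta_0=R+N$ be its limit at zero. Define
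$$\Delta=\Delta(R,N)=\min_{0\le t\le1}\Delta_t,\qquad \Gamma(K,R,N)=\rho\max\{0,K-\Delta\}.$$
Both functions are positively homogeneous. For $t\in(0,1]$, we have $t/(1-e^{-t})\ge1$ and $t/(e^t-1)\ge1/(e-1)$. Hence
$$N+\frac{R}{e-1}\le\Delta\le R+N.\tag{1}$$
A direct calculation gives $(1-e^{-t})(\Delta_t+tR)=t(R+N)$, and therefore
$$(1-e^{-t})(\Delta+tR)\le t(R+N)\qquad(0\le t\le1).\tag{2}$$

**Example 4.2.** The function $\Delta_t=tN+(R+N)t/(e^t-1)$ is convex in $t$, and there are three regimes. If $N\ge R$, the minimum is at $t=0$, and $\rho(K-\Delta)=\rho(K-R-N)$. If $N\le(R+N)/(e-1)^2$, the minimum is at $t=1$, and $\rho(K-\Delta)=\rho K-N-R/e$. Otherwise it lies in the interior. For instance, $\Delta(3,2)\approx4.85$, whereas $\Delta_0=5$ and $\Delta_1\approx4.91$.

### 4.2 Hardness

**Theorem 4.3.** *Fix rationals $K>N\ge0$ and $R>0$, and fix $\epsilon>0$. Consider the instances in which all probabilities are 0 or 1 and, for some integer $W>0$, every equilibrium has profile $W\cdot(K,R,N)$. Unless P = NP, no polynomial-time algorithm returns, on every such instance, a strategy $x$ with*
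$$f_{\rm BR}(x)\ge\bigl(\Gamma(K,R,N)+\epsilon\bigr)W.$$

In the construction, the leader can distract the follower from a valuable group of customers by activating other customers as bait. There are $\ell$ kinds of bait. Only one kind works, and identifying it amounts to finding the satisfiable formula among $\ell$ candidates.

**Constants.** By (1), $\min\{K,\Delta\}>N$. Choose a rational $T$ with
$$N<T<\min\{K,\Delta\},\qquad T\ge\min\{K,\Delta\}-\epsilon/3,$$
and put $M=K-T>0$. Then choose $\delta\in(0,1/2)$ and an integer $\ell\ge2$ such that
$$\delta(T+R)\le\rho(\Delta-T),\qquad 2\delta M\le\frac\epsilon3,\qquad \frac{TR}{(T-N)\ell}<\frac\epsilon3.\tag{3}$$

**Construction.** Let $I_0,I_1,\dots,I_\ell$ be coverage instances, where $I_j$ has ground set $X_j$ and family $\mathcal S_j$. By taking copies, we may assume that $I_1,\dots,I_\ell$ have a common budget $k$. Put $X=X_1\times\dots\times X_\ell$. By taking copies of $I_0$, we may assume that its budget $h$ satisfies
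$$h>k|X|(K+R)/T.\tag{4}$$
Set $k_L=h$ and $k_F=k$.

We use weighted customers. The weight of each group below is spread uniformly over its members.

- The *safe* customers are $X_0$, with total weight $M$.
- The *contested* customers are $X\times X_0$, with total weight $T$.
- For each $(A,j)\in\mathcal S_0\times[\ell]$, there is a separate *bait block of index $j$*. It is a copy of $X\times[k]$, with total weight $R/h$.
- The *outside* customers are $o_1,\dots,o_k$, with total weight $N$.

We say that $u$ *reaches* $v$ if $p_{uv}=1$, and that $u$ *recaptures* $v$ if $p_{F,uv}=1$. There are three kinds of media.

- For $(A,j)\in\mathcal S_0\times[\ell]$, the *promotion* $(A,j)$ reaches the safe customers $A$, the contested customers $X\times A$, and the bait block $(A,j)$. These have total weight $(K+R)/h$.
- For $j\in[\ell]$ and $B\in\mathcal S_j$, there is a *raid of index $j$*. We say that it covers $\tilde B=\{\omega\in X:\omega_j\in B\}$. It reaches and recaptures the contested customers $\tilde B\times X_0$. It also recaptures $\tilde B\times[k]$ in every bait block whose index is not $j$.
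- For $d\in[k]$, the *regular* medium $d$ reaches $o_d$ and recaptures $X\times\{d\}$ in every bait block.

In addition, every medium recaptures every outside customer. All other probabilities are zero.

To remove the weights, let $W$ be $kh|X||X_0|$ times a common denominator of $K,R,N,T$. Replace a customer of weight $w$ by $Ww$ identical customers. Since $\ell$ is a constant, the game has polynomial size. We continue to measure utilities in weights.

The next three lemmas assume the following condition.

> $(*)$ The instances $I_0$ and $I_i$ are perfect for some $i\in[\ell]$, and $I_j$ is $\delta$-deficient for all $j\in[\ell]\setminus\{i\}$.

**Lemma 4.4.** *Under $(*)$, every best response to every $x\in D_L$ is nonempty and contains no promotion.*

*Proof.* Suppose that $y$ is empty or contains a promotion. Then it has fewer than $k$ raids, so its raids miss some $\omega\in X$. Since $I_i$ is perfect, some raid covers $\omega$. Delete all promotions from $y$ and add this raid. The new set is feasible, and it recaptures all outside customers.

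The deletion loses at most the weight reached by the deleted promotions, which is at most $k(K+R)/h$. After the deletion, the follower wins none of the contested customers $\{\omega\}\times X_0$. The new raid wins all of them, which gains $T/|X|$. By (4), his utility strictly increases. ∎

For $x\in D_L$, let $a(x)$ be the expected weight of activated safe customers. Let $b_j(x)$ be the expected weight of activated bait of index $j$. The leader's budget gives $\sum_jb_j(x)\le R$.

**Lemma 4.5.** *Under $(*)$, for all $x\in D_L$ and $y\in\mathrm{BR}(x)$,*
$$f(x,y)\le a(x)+\min\Bigl\{T,\ \frac{T}{T-N}\,b_i(x)\Bigr\}.$$

*Proof.* By Lemma 4.4, $y$ is a nonempty set of raids and regular media. Let $c$ be the fraction of $X$ covered by its raids. Let $\kappa$ be the expected weight of bait that the leader keeps, and put $Z=(1-c)T+\kappa$. She keeps no outside customer, so
$$f(x,y)\le a(x)+Z.\tag{5}$$

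Put $b=\sum_jb_j(x)$. Let $n_1$ be the expected weight of outside customers activated by the leader, and let $n_2$ be that of outside customers newly activated by the follower. Then $n_1+n_2\le N$. Moreover, $y$ has at least $ck$ raids and hence at most $(1-c)k$ regular media. Thus $n_2\le(1-c)N\le ZN/T$. The follower's utility is
$$g(x,y)=cT+(b-\kappa)+n_1+n_2=T+b+n_1+n_2-Z.$$

We compare $y$ with two alternatives. Choosing all $k$ regular media gives the follower $b+N$. Therefore
$$Z\le T-(N-n_1-n_2)\le T.\tag{6}$$
Choosing $k$ raids of index $i$ that cover $X$ gives him $T+b-b_i(x)+n_1$. Therefore
$$Z\le b_i(x)+n_2\le b_i(x)+ZN/T,$$
which gives $Z\le Tb_i(x)/(T-N)$. ∎

**Lemma 4.6.** *Under $(*)$, every equilibrium has profile $(K,R,N)$.*

*Proof.* Let $x^*$ choose the $h$ promotions $(A,i)$, where $A$ ranges over a cover of $X_0$ by $h$ sets. It activates all safe and contested customers, together with bait of index $i$ and weight $R$. Let $y^*$ consist of all regular media. Then $f(x^*,y^*)=K$ and $g(x^*,y^*)=R+N$.

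We first show that $y^*\in\mathrm{BR}(x^*)$. Let $y$ be a best response to $x^*$. By Lemma 4.4, it consists of $\tau k$ regular media, $\sigma k$ raids of index $i$, and $t_jk$ raids of each index $j\ne i$. Put $t=\sum_{j\ne i}t_j$, so that $\sigma+\tau\le1-t$.

For $j\neq i$, the raids of index $j$ cover a fraction $c_j\le1-e^{-t_j}+\delta t_j$ of $X$. Different indices use different coordinates of $X$. So the raids of indices other than $i$ together cover the fraction
$$c'=1-\prod_{j\ne i}(1-c_j)\le1-e^{-t}+\delta t.$$
The inequality holds because $1-\prod_j(1-c_j)$ is nondecreasing and 1-Lipschitz in each $c_j\in[0,1]$. The raids of index $i$ cover at most a further $(1-c')\sigma$ fraction, and they recapture none of the activated bait. Using $T\le R+N$, which follows from (1), we obtain
$$\begin{aligned}
g(x^*,y)&\le T\bigl(c'+(1-c')\sigma\bigr)+R\bigl(c'+(1-c')\tau\bigr)+\tau N\\
&\le c'(T+R)+(1-t)\bigl((1-c')R+N\bigr)\\
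&=R+N+c'(T+tR)-t(R+N).
\end{aligned}$$
By $1-e^{-t}\ge\rho t$, (2), and (3),
$$c'(T+tR)\le(1-e^{-t})(\Delta+tR)-\rho t(\Delta-T)+\delta t(T+R)\le t(R+N).$$
Hence $g(x^*,y)\le R+N$, and $y^*$ is a best response.

Lemma 4.5 bounds the leader's utility by $M+T=K$, so the equilibrium utility is exactly $K$. Now let $(x,y)$ be any equilibrium. By (5) and (6), we have $a(x)=M$ and $n_1+n_2=N$. Since $M>0$, every set in the support of $x$ consists of $h$ promotions that cover $X_0$.

Thus $x$ activates weight exactly $K+R$, and the follower recaptures weight $R$. Also, $x$ activates every contested customer and no outside customer. So $n_1=0$, and the follower newly activates weight $n_2=N$. ∎

*Proof of Theorem 4.3.* Suppose that such an algorithm exists. By Lemma 3.4, it suffices to build a polynomial-time pruning test. Fix a rational $\theta\in[\rho+\delta,\rho+2\delta]$.

Given $(\varphi,\pi_1,\dots,\pi_\ell)$, use Lemma 3.3 to obtain $I_0$ from $\varphi$, and $I_j$ from $\varphi$ restricted by $\pi_j$. Build the game. If some index $i$ is indispensable, then $(*)$ holds for $i$, and by Lemma 4.6 the algorithm's guarantee applies. Run the algorithm up to its polynomial time bound, and distinguish three cases.

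1. It does not return a feasible strategy $x$. Then no index is indispensable, and we return any index.
2. It returns $x$ with $a(x)>\theta M$. Then some family of at most $h$ sets covers more than a $\rho+\delta$ fraction of $X_0$. So $I_0$ is not $\delta$-deficient, and we declare $\varphi$ satisfiable.
3. Otherwise, we return an index $i$ that minimizes $b_i(x)$.

In the last case, $b_i(x)\le R/\ell$. If $i$ were indispensable, Lemma 4.5 and (3) would give
$$f_{\rm BR}(x)\le\theta M+\frac{TR}{(T-N)\ell}<\rho M+\frac{2\epsilon}3\le\Gamma(K,R,N)+\epsilon.$$
This contradicts the guarantee. Hence the test is correct, and P = NP. ∎

## 5 Algorithm for arbitrary follower budgets

In this section, we attain $\Gamma$ on every instance. The algorithm does not need to know the profile.

### 5.1 LP formulation

The leader chooses a fractional allocation $r$ and an amount $w_v$ of each customer on which she relies. We bound the follower's effect on these amounts by a union bound. This leads to the LP
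$$\begin{array}{rll}
\max&\sum_vw_v-k_F\lambda-\sum_u\lambda_u\\[2pt]
\text{s.t.}&\sum_vp_{F,uv}w_v\le\lambda+\lambda_u,\quad\lambda_u\ge0&\forall u\in U,\\[2pt]
&0\le w_v\le1,\quad w_v\le\sum_up_{uv}r_u&\forall v\in V,\\[2pt]
&r\in Q_{k_L},\quad\lambda\ge0.
\end{array}\tag{7}$$
Write $\sigma_v(s)=\sum_up_{F,uv}s_u$. By LP duality, the best objective value for a fixed feasible pair $(r,w)$ is
$$\min_{s\in Q_{k_F}}\sum_vw_v\bigl(1-\sigma_v(s)\bigr).\tag{8}$$

**Algorithm 1.** Find an optimal solution of (7). Apply Lemma 3.1 to its allocation $r$ and the $m$ vectors $(p_{uv})_{u\in U}$. Output the resulting distribution $x$.

Let $\mathrm{LP}$ denote the optimal value of (7).

**Lemma 5.1.** *The output satisfies $f(x,y)\ge\rho\cdot\mathrm{LP}$ for every $y\in D_F$.*

*Proof.* Lemma 3.1 gives
$$P_v(x)\ge1-\prod_u(1-p_{uv}r_u)\ge1-e^{-w_v}\ge\rho w_v.$$
Since $P_{F,v}(y)\le\sigma_v(y)$, we obtain from (8) that
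$$f(x,y)\ge\rho\sum_vw_v(1-P_{F,v}(y))\ge\rho\sum_vw_v(1-\sigma_v(y))\ge\rho\cdot\mathrm{LP}.\qquad∎$$

### 5.2 Comparison with an equilibrium

The fractional adversary in (8) is stronger than the real follower, and he ignores new customers. To bound his effect, we let the real follower move a fraction $t$ of his equilibrium allocation to the adversary's allocation. No such move is profitable. The best choice of $t$ yields $\Delta$.

**Lemma 5.2.** *If an equilibrium has profile $(K,R,N)$, then $\mathrm{LP}\ge K-\Delta(R,N)$.*

*Proof.* Let $(x^*,y^*)$ be the equilibrium. Put $q_v=P_v(x^*)$ and $r=\mathbb E_{z\sim x^*}[z]$. By the union bound, $(r,w)$ is feasible whenever $0\le w\le q$. The expression in (8) is affine in each of $w$ and $s$, so the minimax theorem gives
$$\mathrm{LP}\ge\min_{s\in Q_{k_F}}\max_{0\le w\le q}\sum_vw_v(1-\sigma_v(s))=K+R-\max_{s\in Q_{k_F}}\sum_vq_v\min\{1,\sigma_v(s)\}.$$
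Fix $s\in Q_{k_F}$, and put $h_v=\min\{1,\sigma_v(s)\}$ and $H=\sum_vq_vh_v$. It remains to show that $H\le R+\Delta$.

Let $t\in(0,1]$ and $s'=(1-t)y^*+ts\in Q_{k_F}$. For every $c\in[0,1]^U$,
$$\begin{aligned}
1-F_c(s')&\le\prod_u\bigl(1-(1-t)c_uy^*_u\bigr)\prod_u(1-tc_us_u)\\
&\le\bigl(1-(1-t)F_c(y^*)\bigr)\exp\Bigl(-t\sum_uc_us_u\Bigr).
\end{aligned}$$
The second step uses the convexity of $\theta\mapsto\prod_u(1-\theta c_uy^*_u)$ on $[0,1]$.

For $c=(p_{uv})_u$, this gives $F_c(s')\ge(1-t)P_v(y^*)$. For $c=(p_{F,uv})_u$, it gives
$$\begin{aligned}F_c(s')&\ge1-e^{-th_v}+(1-t)e^{-th_v}P_{F,v}(y^*)\\&\ge(1-e^{-t})h_v+(1-t)e^{-t}P_{F,v}(y^*),\end{aligned}$$
where we use $h_v\in[0,1]$ and the concavity of $1-e^{-th_v}$ in $h_v$.

Apply Lemma 3.1 to $s'$ and these $2m$ vectors, obtaining a random $y\in D_F$. Since $y^*$ is a best response,
$$R+N\ge\mathbb E[g(x^*,y)]\ge(1-e^{-t})H+(1-t)e^{-t}R+(1-t)N.$$
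Rearranging gives $(1-e^{-t})(H-R)\le tN+te^{-t}R$, that is, $H-R\le\Delta_t$. By continuity this also holds at $t=0$. ∎

Since $f$ is nonnegative, the two lemmas give the following result.

**Theorem 5.3.** *Algorithm 1 runs in polynomial time for arbitrary $k_L$ and $k_F$. If an equilibrium has profile $(K,R,N)$, then the output satisfies $f(x,y)\ge\Gamma(K,R,N)$ for every $y\in D_F$.*

This guarantee does not require the follower to compute a best response. In contrast, Theorem 4.3 holds even if he best-responds exactly and breaks ties in the leader's favor.

**Corollary 5.4.** *Fix a rational $\mu\in(0,1)$, and consider the instances whose equilibria satisfy $N=0$ and $K/(K+R)=\mu$. The approximation ratio $\max\{0,1-1/(e\mu)\}$ is attainable in polynomial time. No larger constant is attainable unless P = NP.*

*Proof.* We have $\Delta(R,0)=R/(e-1)$, so $\rho(K-\Delta)=K-(K+R)/e$. Apply Theorems 4.3 and 5.3. ∎

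## 6 Running time for constant follower budgets

We now return to the setting of [8], where $k_F$ is a constant. Recall that $C=\max_{y\in D_F}\sum_vP_v(y)$. Since $N\le C$, the additive error in [8] is at most $(1+\epsilon)C$.

The Strong Exponential Time Hypothesis (SETH) [9] implies that there is no $\eta>0$ for which satisfiability of CNF formulas $\varphi$ with $\nu$ variables can be decided in time $2^{(1-\eta)\nu}|\varphi|^{O(1)}$. We prove the following.

**Theorem 6.1.** *Fix an integer $k\ge2$ and constants $\alpha\in(0,1]$, $\gamma\ge0$, and $\epsilon>0$. Under SETH, no algorithm with running time $n^{k-\epsilon}m^{O(1)}$ finds $x$ with $f_{\rm BR}(x)\ge\alpha K-\gamma C$ on all instances with $k_F=k$ and probabilities in $\{0,1\}$. Here $K$ is the leader's equilibrium utility.*

### 6.1 Enumeration

We first note that the exponent $k$ is correct up to an additive absolute constant. Keep the constraints on $(r,w)$ from the last two lines of (7), and maximize
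$$\min_{y\in D_F}\sum_vw_v(1-P_{F,v}(y)).$$
The ellipsoid method, with separation by enumeration, solves this LP in time $|D_F|$ times a fixed polynomial in the input size.

No $y$ recaptures more than $g(x^*,y)\le R+N$ of the $K+R$ customers activated by $x^*$. So the choice $w_v=P_v(x^*)$ has value at least $K-N$. Rounding as in Lemma 5.1 then secures $\rho(K-N)\ge\rho(K-C)$. Up to an arbitrarily small loss in the ratio, this guarantee also follows by applying [10] directly to $f$.

### 6.2 Reduction

*Proof of Theorem 6.1.* We may assume that $\epsilon\le1$. Put $\ell=\lceil2/\alpha\rceil$. We turn the supposed algorithm into a pruning test for $(\varphi,\pi_1,\dots,\pi_\ell)$.

Split the $\nu$ variables into $k$ groups, each of size at most $\lceil\nu/k\rceil$. The *type* of an assignment $\xi$ to one group is the set of indices $j$ for which $\xi$ is consistent with $\pi_j$. For $j\in[\ell]$, let $Y_j$ consist of the following elements:

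- the clauses of $\varphi$;
- the group indices $1,\dots,k$;
- all tuples $(\Theta_1,\dots,\Theta_k)$ of subsets of $[\ell]$ with $\bigcap_d\Theta_d\subseteq\{j\}$.

Let $s=\max_j|Y_j|$, and take an integer $h=O(s)$ with $h>2(\gamma+1)ks/\alpha$. The customers are $h$ disjoint copies of each $Y_j$. Set $k_L=h$ and $k_F=k$.

Each copy has its own medium, which reaches that copy and recaptures nothing. Each assignment $\xi$ to a group $d$ is also a medium. It reaches nothing. In every copy, it recaptures the clauses that $\xi$ satisfies, the index $d$, and the tuples whose entry $\Theta_d$ differs from the type of $\xi$. We have $C\le ks$.

Run the algorithm to obtain $x$. Let $b_j$ be the expected number of activated copies of $Y_j$, and return an index $i$ that minimizes $b_i$. Then $b_i\le h/\ell\le\alpha h/2$. Suppose for a contradiction that $i$ is indispensable.

First, $K\ge h$. Indeed, a follower's strategy that recaptures all clauses and group indices is a satisfying assignment. It extends no $\pi_j$ with $j\ne i$. So its own tuple of types belongs to $Y_i$ and is not recaptured. By activating all copies of $Y_i$, the leader therefore keeps at least $h$ customers against any response.

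Second, let $y^\circ$ be a satisfying assignment that extends $\pi_i$. It recaptures everything except its own tuple of types. The intersection of this tuple is $\{i\}$, so it occurs only in $Y_i$. Thus $f(x,y^\circ)=b_i$. A best response gains at most $C$ from new customers, so it recaptures at most $C$ fewer customers than $y^\circ$ does. Consequently,
$$\alpha h-\gamma C\le f_{\rm BR}(x)\le b_i+C\le\alpha h/2+C.$$
This contradicts the choice of $h$, so the test is correct.

The game has $n\le k2^{\lceil\nu/k\rceil}+\ell h$ media and $m=|\varphi|^{O(1)}$ customers, and it can be built in time $n|\varphi|^{O(1)}$. Since $k-\epsilon\ge1$, Lemma 3.4 decides satisfiability in time $2^{(1-\epsilon/k)\nu}|\varphi|^{O(1)}$. This contradicts SETH. ∎

## 7 Conclusion

We studied the Stackelberg budget allocation game without a bound on the follower's budget. One LP secures $\Gamma(K,R,N)$ on every instance. Unless P = NP, this is optimal for all fixed rational proportions with $R>0$ and $K>N$. For constant $k_F\ge2$, SETH implies that the guarantee of Hatano et al. needs a running time whose exponent is at least $k_F$.

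Our hard instances give the leader a much larger budget than the follower, and they contain edges with $p_{F,uv}>p_{uv}$. We leave open whether $\Gamma$ can be improved when the budgets are comparable, or when $p_{F,uv}\le p_{uv}$ on every edge.
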